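# Minimax estimation in every dimension for Cox regression using catalytic prior distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalytic priors stabilize Cox regression by supplementing $n$ observations on $p$ covariates with synthetic data of total weight $\tau$. Li and Huang proved that two resulting estimators have squared error $O_p(p/n)$ when $p^2/n\to0$ and $\tau=O(p)$. We show that their regularity conditions in fact force $p=O(\log^2 n)$, and we remove the restriction on the dimension altogether. For all $n$ and $p$, and with only two moments of the observed covariates, both estimators attain the minimax rate $\min(p/n,1)$. The bound is nonasymptotic, is uniform over a range of weights, and extends to the posterior distribution. For sub-Gaussian covariates and $p=o(n)$, we also determine the leading constant of the loss. It shows that the weight may be of order $\sqrt{np}$, and that this order is sharp. The proofs start from a deterministic inequality for the partial likelihood, which bounds both estimators whatever the observed data are.

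## 1 Introduction

The proportional hazards model of Cox (1972) relates a censored survival time to covariates through a vector of regression coefficients and an unspecified baseline hazard. The coefficients are usually fitted by the maximum partial likelihood estimator (MPLE). This estimator deteriorates as the dimension $p$ approaches the sample size $n$, and eventually it ceases to exist.

Catalytic priors (Huang et al. 2020) address such problems by adding $M$ synthetic observations of total weight $\tau$. Li and Huang (2023) adapted the idea to the Cox model and obtained the *catalytic-regularized estimator* (CRE) and the *weighted mixture estimator* (WME). Their consistency theorem gives squared error $O_p(p/n)$ when $p^2/n\to0$ and $\tau=O(p)$. It thus leaves out the large dimensions for which the estimators were designed. For generalized linear models, Li and Huang (2026) later obtained the rate $\min(p/n,1)$ in probability with $\tau$ proportional to $p$.

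Two obstacles separate the Cox model from that setting. First, the negative log partial likelihood at zero has order $n\log n$, so comparing the objective with its value at zero does not give a bounded estimator. Second, the WME mixes observed and synthetic subjects in its risk sets, so its objective is not a loss plus a penalty. We overcome both obstacles and make the following contributions.

(1) We bound the CRE and the WME by a deterministic inequality that assumes nothing about the observed data.

(2) We prove that both estimators, and the associated posteriors, attain the minimax rate $\min(p/n,1)$ for all $n$ and $p$. The weight and the synthetic data generator may depend on the observed data. If the generator is accurate to within $r$, the CRE attains $\min(p/n,r^2)$, which is also optimal.

(3) We find the leading term of the loss whenever $p\to\infty$ and $p/n\to0$. It identifies $\sqrt{np}$ as the upper threshold for $\tau$. When $p/n\to\gamma>1$, we show that $n$ is the lower threshold.

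Section 2 recalls the estimators and examines the known theorem. Section 3 states our results, and Section 4 discusses their limits. Related work and all proofs are in the appendices.

## 2 Review of existing methods

### 2.1 The model and the two estimators

The observed data $\mathcal D$ are $n$ independent copies $(X_i,Y_i,\delta_i)$ of $(X,Y,\delta)$, where $X\in\mathbb R^p$, $Y=\min(T,T^c)<\infty$ and $\delta=\mathbf 1\{T\le T^c\}$. Given $X$, the survival time $T$ is independent of the censoring time $T^c$ and has cumulative hazard $\theta H_0(t)$. Here $\theta=\exp(X^\top\beta_0)$, and $H_0$ is continuous with $H_0(0)=0$. Consequently, for nonnegative $f$,
$$
\mathbb E[\delta f(X,Y)]=\int \mathbb E[\mathbf 1\{Y\ge t\}\theta f(X,t)]\,dH_0(t).\tag{1}
$$
For subjects with weights $w_k>0$ and linear predictors $\eta_k$, the log partial likelihood is
$$
\ell(\eta)=\sum_k w_k\delta_k\Big\{\eta_k-\log\sum_{l:Y_l\ge Y_k}w_le^{\eta_l}\Big\}.\tag{2}
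$$
Let $F_0(\beta)$ be $-\ell$ for the observed data, with unit weights and $\eta_i=X_i^\top\beta$.

The synthetic data $(X_j^*,Y_j^*)$, $j\le M$, are uncensored, with $Y_j^*>0$. Each estimator $\hat\beta_\tau$ minimizes a convex function $F_\tau$.

- **CRE.** Given a surrogate hazard $h_0^+>0$, put $a_j=h_0^+Y_j^*$ and
$$F_\tau(\beta)=F_0(\beta)+\frac\tau M\sum_{j=1}^M\big(a_je^{X_j^{*\top}\beta}-X_j^{*\top}\beta\big).$$
- **WME.** Here $F_\tau$ is $-\ell$ for the pooled sample, with weight $1$ on observed subjects and $\tau/M$ on synthetic subjects.

Our statements apply to both estimators unless one is named. We write $\Pi_\tau$ for the distribution with density proportional to $e^{-F_\tau}$. For the CRE, this is the posterior formed from the partial likelihood and the Cox catalytic prior. Throughout, $u$ denotes a unit vector and $x\wedge y=\min(x,y)$.

### 2.2 The known consistency theorem and its range

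Let $S_n^{(k)}(\beta,t)=n^{-1}\sum_i\mathbf 1\{Y_i\ge t\}X_i^{\otimes k}e^{X_i^\top\beta}$. Besides $p^2/n\to0$ and $\tau=O(p)$, the assumptions of Li and Huang (2023, Theorem 6) include the following, with constants free of $n$.

- **(L1)** $Y\le\xi_U$, and $H_0$ is fixed with $H_0(\xi_U)<\infty$. For $k=0,1,2$, $\|S_n^{(k)}-s^{(k)}\|\to0$ in probability, uniformly over $t\le\xi_U$ and $\|\beta-\beta_0\|<r_0$. On this set, $\|s^{(k)}\|\le c_0$ and $s^{(0)}\ge1/c_0$.
- **(L2)** The eigenvalues of $\Sigma=\int_0^{\xi_U}\{s^{(2)}-(s^{(1)})^{\otimes2}/s^{(0)}\}(\beta_0,t)\,dH_0(t)$ lie in $[1/c_1,c_1]$.
- **(L3)** $\|\beta_0\|$ is bounded.
- **(L4)** The synthetic data are i.i.d., the coordinates of $X^*$ are independent, standardized and bounded, and $0<\xi_L\le Y^*\le\xi_U$.

**Proposition 1.** *Assumptions (L1) and (L2) imply $p=O(\log^2n)$.*

The reason is that one subject can contribute about $e^{r_0\sqrt p}/n$ to $S_n^{(0)}$ within the ball in (L1). A theory for large $p$ must therefore do without this uniform convergence.

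## 3 Theoretical properties

We first bound the estimators for arbitrary data. We then give their rates and their exact loss, and finally show that the results are sharp.

### 3.1 Boundedness

**Lemma 1.** *For any times, event indicators, weights and $\eta$, the function (2) satisfies $\eta^\top\nabla\ell(\eta)\le\sum_kw_k$. Moreover, for some nondecreasing $g$,*
$$-\eta^\top\nabla\ell(\eta)\ge\sum_kw_k\delta_k|\eta_k+g(Y_k)|-2\sum_kw_k .$$

Thus multiplying $\beta$ by $s\ge1$ raises the partial likelihood by a factor of at most $s^n$, in any dimension.

Let $\mathcal G_\uparrow$ be the class of nondecreasing functions. Put $\mathcal G=\{0\}$ for the CRE and $\mathcal G=\mathcal G_\uparrow$ for the WME, and define
$$
\kappa=\inf_{u,\;g\in\mathcal G_\uparrow}\frac1n\sum_i\delta_i|u^\top X_i+g(Y_i)|,\qquad
\kappa^*=\inf_{u,\;g\in\mathcal G}\frac1M\sum_j|u^\top X_j^*+g(Y_j^*)|.
$$
For the CRE, $\kappa^*$ is the norm-recoverability constant of Huang et al. (2020). Set $A=M^{-1}\sum_j\{a_j+2\log_+(2/a_j)\}$ for the CRE and $A=2$ for the WME. In both cases $A\ge2$.

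**Theorem 1 (Boundedness).** *For any data with $n\kappa+\tau\kappa^*>0$, the estimator exists and is unique, $\Pi_\tau$ is proper, and*
$$
\|\hat\beta_\tau\|\le\frac{2n+A\tau}{n\kappa+\tau\kappa^*},\qquad
\Big(\int\|\beta\|^2d\Pi_\tau\Big)^{1/2}\le\frac{p+1+2n+A\tau}{n\kappa+\tau\kappa^*}.
$$

### 3.2 Consistency

Fix $K\ge1$. The positive constants $c$, $C$ and $C_0\ge1$ depend only on $K$, and $c,C$ may change from line to line. We write $\mathbb E^*$ for expectation given $\mathcal D$, and $\mathbb E[Z;\Omega]$ for $\mathbb E[Z\mathbf 1_\Omega]$. Let $\theta^*=\exp(X^{*\top}\beta_0)$. Let $a=h_0^+Y^*$ for the CRE and $a=1$ for the WME.

**Condition 1.** $\|\beta_0\|\le K$, and for all $u$ and all $\alpha\in\mathbb R$,
$$\mathbb E[\delta(u^\top X)^2]\le K,\qquad \mathbb E[\delta|u^\top X-\alpha|]\ge1/K.$$

**Condition 2.** Given $\mathcal D$, the synthetic pairs are i.i.d. Their law and $h_0^+$ may depend on $\mathcal D$. Almost surely, for all $u$,
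$$\mathbb E^*\big[\{1+(u^\top X^*)^2\}(1+\theta^{*2})(1+a^2)\big]\le K,\qquad \mathbb E^*(\log a)^2\le K.$$

**Condition 3.** Almost surely, $\mathbb E^*|u^\top X^*+g(Y^*)|\ge1/K$ for all $u$ and all $g\in\mathcal G$.

**Condition 4.** The synthetic times lie in a nonrandom interval $[\xi_L,\xi_U]$ with $H_0(\xi_L)\ge1/K$ and $\mathbb E[\mathbf 1\{Y\ge\xi_U\}\theta]\ge1/K$.

Condition 1 says that the covariates of subjects with events have two moments and do not concentrate near a hyperplane. It needs neither a finite end of study nor $\mathbb E\theta<\infty$. Conditions 2 and 3 are under the user's control. For example, they hold if $X^*$ is as in (L4) and $Y^*$ is drawn independently from the exponential law with a fitted rate $h_0^+$. Condition 4 places the synthetic times within the observed follow-up.

**Theorem 2 (Consistency of CRE and WME in every dimension).** *Assume Conditions 1 and 2 and, for the WME, Condition 4.*

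*(1) If $n\ge C_0p$, there is an event $\Omega$ determined by $\mathcal D$, with $\mathbb P(\Omega)\ge1-Ce^{-cn}$, on which $\hat\beta_\tau$ exists and is unique for every $\tau\ge0$. For all $M\ge1$ and $\bar\tau\ge0$,*
$$
\mathbb E\Big[\sup_{0\le\tau\le\bar\tau}\|\hat\beta_\tau-\beta_0\|^2;\,\Omega\Big]\le C\Big\{\frac pn+\frac{\bar\tau^2}{n^2}\Big(1+\frac pM\Big)\Big\}.
$$

*(2) Let $n$ and $p$ be arbitrary. If Condition 3 holds and $M\ge C_0p$, then $\Omega^*=\{\kappa^*\ge1/(4K)\}$ has probability at least $1-e^{-cM}$. For $(n\wedge p)/K\le\bar\tau\le\infty$,*
$$
\mathbb E\Big[\sup_{(n\wedge p)/K\le\tau\le\bar\tau}\|\hat\beta_\tau-\beta_0\|^2;\,\Omega^*\Big]\le C\min\Big\{\frac pn+\frac{\bar\tau^2}{n^2},\,1\Big\}.
$$

*(3) In the setting of part (2), consider the CRE and let $b=\mathbb E^*[X^*(1-a\theta^*)]$. If $\mathbb E\|b\|^2+p/M\le r^2\le1$, then for each $\tau\ge(n\wedge p)/K$,*
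$$
\mathbb E\big[\|\hat\beta_\tau-\beta_0\|^2;\,\Omega^*\big]\le C\,\frac{np+\tau^2r^2}{(n+\tau)^2}.
$$

By part (2), every weight in the range
$$
(n\wedge p)/K\le\tau\le K\max(p,\sqrt{np})\tag{3}
$$
gives the rate $\min(p/n,1)$. This covers the default $\tau=p$. Since the supremum is inside the expectation, it also covers cross-validation restricted to (3). In part (3), the choice $\tau=p/r^2$ gives the rate $\min(p/n,r^2)$, which can tend to zero even when $p\gg n$.

**Remark 1.** Part (1) contains the theorem of Li and Huang (2023), with $s^{(k)}$ read as $\mathbb ES_n^{(k)}$, as is usual for i.i.d. subjects. Appendix B gives the verification.

**Theorem 3 (Posterior contraction).** *Parts (1) and (2) of Theorem 2 hold with $\int\|\beta-\beta_0\|^2d\Pi_\tau$ in place of $\|\hat\beta_\tau-\beta_0\|^2$, provided the lower limit for $\tau$ in part (2) is changed to $p/K$.*

*For the CRE, suppose instead that $\tau$ is random under the adaptive catalytic prior of Li and Huang (2023), with hyperparameters $\alpha_0,\gamma_0>0$. If Conditions 1 and 2 hold, $n\ge C_0p$ and $M\ge p$, then the expected posterior squared error on $\Omega$ is at most $C'p/n$. The constant $C'$ depends only on $K,\alpha_0,\gamma_0$.*

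### 3.3 Exact loss

Let $s_k(t)=\mathbb E[\mathbf 1\{Y\ge t\}\theta X^{\otimes k}]$ and $\bar x(t)=s_1(t)/s_0(t)$. The efficient score is
$$
\varphi(x,y,d)=d\{x-\bar x(y)\}-e^{x^\top\beta_0}\int_0^y\{x-\bar x(t)\}\,dH_0(t).
$$
The vectors $\varphi_i=\varphi(X_i,Y_i,\delta_i)$ have mean zero, and their covariance is the information matrix $\Sigma=\mathbb E[\delta\{X-\bar x(Y)\}^{\otimes2}]$. Denote their average by $\bar\varphi$. The pull of the synthetic data is measured by
$$
b=\mathbb E^*[X^*(1-a\theta^*)]\quad\text{(CRE)},\qquad b=\mathbb E^*\varphi(X^*,Y^*,1)\quad\text{(WME)}.
$$

**Condition 5.** $Y\le\xi_U$. For all $v$, both $\mathbb Ee^{v^\top X}$ and, almost surely, $\mathbb E^*e^{v^\top X^*}$ are at most $Ke^{K\|v\|^2}$. The vector $b$ is within $o_p(1)$ of a nonrandom vector.

The last requirement is automatic if the generator and $h_0^+$ do not depend on $\mathcal D$.

**Theorem 4 (Exact loss of CRE and WME).** *Assume Conditions 1, 2, 4 and 5. Let $p/n\to0$ and $p/M\to0$, and let $\tau$ be nonrandom with $\tau/n\to0$. With $\varepsilon=\sqrt{p/n}+\tau/n$,*
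$$
\Big\|\hat\beta_\tau-\beta_0-\Sigma^{-1}\Big(\bar\varphi+\frac\tau nb\Big)\Big\|=o_p(\varepsilon).
$$
*If also $p\to\infty$, then*
$$
\|\hat\beta_\tau-\beta_0\|^2=\frac{\operatorname{tr}\Sigma^{-1}}n+\frac{\tau^2}{n^2}\|\Sigma^{-1}b\|^2+o_p(\varepsilon^2).\tag{4}
$$

The proof shows that $cI\preceq\Sigma\preceq CI$. Suppose that $\|b\|$ stays away from zero. In the setting of (4), the rate $p/n$ then holds **if and only if** $\tau=O(\sqrt{np})$. The loss is asymptotic to $\operatorname{tr}\Sigma^{-1}/n$ **if and only if** $\tau=o(\sqrt{np})$.

### 3.4 Optimality

Consider the following *reference model*. Let $X\sim N(0,I_p)$, $\|\beta_0\|\le1$, $H_0(t)=t$ and $T^c=1/10$. Independently of $\mathcal D$ and of each other, let $X^*\sim N(0,I_p)$ and $Y^*\sim\mathrm{Unif}[1/20,1/10]$. Take $h_0^+=1$.

**Theorem 5 (Sharpness).** *The reference model satisfies Conditions 1–5 with an absolute constant $K$, and the following hold in it.*

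*(1) For $0<r\le1$, every estimator $\tilde\beta$, possibly randomized, satisfies*
$$\sup_{\|\beta_0\|\le r}\mathbb E\|\tilde\beta-\beta_0\|^2\ge\tfrac1{32}\min(p/n,r^2).$$

*(2) For both estimators, $c\|\beta_0\|\le\|b\|\le C\|\beta_0\|$.*

*(3) If $p/n\to\gamma\in(1,\infty)$, $M\ge C_0p$ and $0<\tau=o(n)$, then $\|\hat\beta_\tau\|\to\infty$ in probability for both estimators.*

In this model $\Omega^*$ is independent of $\mathcal D$, so part (1) also applies to the risk conditional on $\Omega^*$. Hence the rate $\min(p/n,1)$ is minimax. The CRE with $\tau=p/r^2$ and $M\ge C_0p/r^2$ is also minimax in order over small balls of radius $r$. The upper end of (3) is sharp for $p=o(n)$, by part (2) and (4). The lower end is sharp for $p/n\to\gamma>1$, by part (3).

## 4 Discussion

Regularization by synthetic data is rate-optimal in the Cox model in every dimension, including those in which the MPLE does not exist. The default weight $\tau=p$ suffices throughout.

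Some questions remain. We have not optimized the dependence on $K$, and hence on the signal strength. For the WME we keep a restriction on the range of the synthetic times, so exponential times must be clipped. The exact loss is obtained only for $p=o(n)$ and $\tau=o(n)$. Finally, Theorem 3 concerns posteriors built from the partial likelihood, and does not cover a general prior on the baseline hazard.

## Appendix A. Related literature

The closest works are Li and Huang (2023, 2026). From the second we take the plan of combining consistency for small $p/n$ with boundedness for large $p/n$. Its boundedness proof for logistic regression uses that the negative log-likelihood at zero is $O(n)$. Lemma 1 replaces that step.

For the Cox model, the martingale analysis of the score is due to Andersen and Gill (1982). Durot and Musta (2019) bound moments of the MPLE on a high-probability event for fixed $p$. Kuchibhotla (2018) gives deterministic error bounds and expansions when the error is small relative to $1/\max_i\|X_i\|$, which corresponds to $p^2\lesssim n$. Bradic et al. (2011) and Huang et al. (2013) treat sparse coefficients. Ye et al. (2022) and Massa and Coolen (2024) study Gaussian designs with $p$ proportional to $n$, the latter by the replica method. None of these treats synthetic data. Theorem 1 is a quantitative counterpart of the existence and propriety criteria of Jacobsen (1989) and Chen et al. (2006).

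Several tools are borrowed. Lemma 1 uses the estimator of Breslow (1972). Bounding curvature from below by truncation follows the small-ball method of Mendelson (2015). Localization by convexity follows Hjort and Pollard (1993); see Chardon et al. (2024) for its finite-sample use in logistic regression. Integration by parts for log-concave densities and leave-one-out arguments are standard.

## Appendix B. Proofs of Proposition 1 and Remark 1

**Proposition 1.** Let $r=r_0/2$ and $R=(2/r)\log n$, with $n\ge3$. With probability tending to one, $S_n^{(0)}(\beta,0)\le2c_0$ throughout the ball in (L1). Taking $\beta=\beta_0$ and $\beta=\beta_0+rX_i/\|X_i\|$ gives
$$n^{-1}\sum_i\theta_i\le2c_0,\qquad \theta_ie^{r\|X_i\|}\le2c_0n\quad\text{for all }i.$$
The function $x^2e^{-rx}$ decreases for $x\ge R$. Hence $\|X_i\|>R$ implies $\theta_i\|X_i\|^2\le2c_0R^2/n$, and so $n^{-1}\sum_i\theta_i\|X_i\|^2\le4c_0R^2$. By (L2) and (L1),
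$$
p/c_1\le\operatorname{tr}\Sigma\le H_0(\xi_U)\sup_t\operatorname{tr}s^{(2)}(\beta_0,t)\le H_0(\xi_U)\{4c_0R^2+o_p(p)\}.
$$
Thus $p=O(R^2)$. ∎

**Remark 1.** Assumption (L1) at $t=0$ gives $\mathbb E[\theta e^{r|u^\top X|}]\le2c_0$, so $\mathbb E[\delta(u^\top X)^4]$ is bounded by (1). For $V=u^\top X-\alpha$, (1) and (L2) give $\mathbb E\delta V^2\ge u^\top\Sigma u\ge1/c_1$. Hölder's inequality,
$$\mathbb E\delta V^2\le(\mathbb E\delta|V|)^{2/3}(\mathbb E\delta V^4)^{1/3},$$
bounds $\mathbb E\delta|V|$ from below for $\alpha$ in any bounded set. The case $\alpha=0$ and the Cauchy–Schwarz inequality bound $\mathbb P(\delta=1)$ from below, which handles large $|\alpha|$. So Condition 1 holds.

Condition 2 follows from (L3), (L4) and Hoeffding's lemma. Condition 4 holds if $H_0(\xi_L)>0$. If $H_0(\xi_L)=0$, note that Appendix D uses the bound on $H_0(\xi_L)$ only to bound $S_n^{(0)}(\beta_0,\xi_U)$ from below and $\sup_t\|S_n^{(1)}(\beta_0,t)\|$ from above. Assumption (L1) supplies both bounds with probability tending to one. Finally, $\tau=O(p)$ and $p^2/n\to0$ give $(\tau/n)^2(1+p/M)=o(p/n)$. ∎

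## Appendix C. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Define
$$
\Lambda(t)=\sum_{k:Y_k\le t}\frac{w_k\delta_k}{\sum_{l:Y_l\ge Y_k}w_le^{\eta_l}},\qquad \mu_k=e^{\eta_k}\Lambda(Y_k).
$$
Then $\partial\ell/\partial\eta_k=w_k(\delta_k-\mu_k)$. Subjects with $\Lambda(Y_k)=0$ have $\delta_k=\mu_k=0$, and we omit them below. Exchanging sums gives, for any $f$,
$$\sum_kw_k\delta_kf(Y_k)=\sum_kw_ke^{\eta_k}\int_{[0,Y_k]}f\,d\Lambda .$$
With $f=1$, this says $\sum w_k\mu_k=\sum w_k\delta_k$. Since the logarithm is increasing,
$$\int_{[0,t]}\log\Lambda\,d\Lambda\ge\int_0^{\Lambda(t)}\log x\,dx=\Lambda(t)\{\log\Lambda(t)-1\}.$$
Taking $f=\log\Lambda$ therefore gives $\sum w_k(\delta_k-\mu_k)\log\Lambda(Y_k)\ge-\sum w_k\delta_k$. With $z_k=\log\mu_k=\eta_k+\log\Lambda(Y_k)$, it follows that
$$
-\eta^\top\nabla\ell(\eta)=\sum_kw_k(\mu_k-\delta_k)\{z_k-\log\Lambda(Y_k)\}\ge\sum_kw_k\{z_k(e^{z_k}-\delta_k)-\delta_k\}.
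$$
Both claims follow from $ze^z\ge-1$ and $z(e^z-1)\ge\max(0,|z|-1)$. For the second, take $g=\log\Lambda$, extended as a constant before the first event. ∎

**Theorem 1.** For $a>0$ and $z\in\mathbb R$,
$$z(ae^z-1)\ge|z|-a-2\log_+(2/a).$$
For $z\le0$, this holds because $|z|e^z\le1$. For $z>0$, it is immediate if $ae^z\ge2$. Otherwise $z<\log(2/a)$ and the left side is at least $-z$.

For the CRE, apply this inequality to the synthetic terms and Lemma 1 to the observed sample. For the WME, apply Lemma 1 to the pooled sample. In both cases,
$$
\beta^\top\nabla F_\tau(\beta)\ge(n\kappa+\tau\kappa^*)\|\beta\|-2n-A\tau.\tag{5}
$$
So $F_\tau$ increases strictly along rays outside the stated ball. It therefore has minimizers, and all of them lie in the ball. Two distinct minimizers would make the convex analytic function $F_\tau$ constant on a whole line, which is impossible.

By convexity, $F_\tau$ grows at least linearly, so $\Pi_\tau$ is proper and has all moments. For any center $z$ and $k\ge0$, integration by parts along rays from $z$ gives
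$$
\int\|\beta-z\|^k(\beta-z)^\top\nabla F_\tau(\beta)\,d\Pi_\tau=(p+k)\int\|\beta-z\|^k\,d\Pi_\tau.\tag{6}
$$
Fubini's theorem applies because $(\beta-z)^\top\nabla F_\tau(\beta)\ge-\|\nabla F_\tau(z)\|\|\beta-z\|$. Take $z=0$ and $k=1$, and use (5):
$$(n\kappa+\tau\kappa^*)\int\|\beta\|^2d\Pi_\tau\le(p+1+2n+A\tau)\int\|\beta\|\,d\Pi_\tau .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1 Notation and lemmas

Put $\lambda=\tau/n$, $\psi(x)=e^x-1-x$ and $\rho(v)=\min(\|v\|^2,\|v\|)$. Let $S_k(t)=S_n^{(k)}(\beta_0,t)$ and $\bar X=S_1/S_0$, with $0/0=0$. Define
$$
N(t)=\frac1n\sum_i\delta_i\mathbf 1\{Y_i\le t\},\qquad
\Psi(t,v,\alpha)=\frac1n\sum_i\mathbf 1\{Y_i\ge t\}\theta_i\psi(v^\top X_i-\alpha).
$$
The corresponding averages over the synthetic sample are $S_k^*$, $N^*$ and $\Psi^*$. Let $m^*=M^{-1}\sum_jX_j^*$ and
$$D_\tau(v)=F_\tau(\beta_0+v)-F_\tau(\beta_0)-v^\top\nabla F_\tau(\beta_0).$$
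Apply the identity $\log\mathbb Ee^Z-\mathbb EZ=\min_\alpha\mathbb E\psi(Z-\alpha)$ within each risk set, with probabilities proportional to $w_l\theta_l$. This gives
$$
\begin{aligned}
D_0(v)&=n\int\frac{\min_\alpha\Psi}{S_0}\,dN,\\
D_\tau(v)&=D_0(v)+\frac\tau M\sum_ja_j\theta_j^*\psi(v^\top X_j^*)&&\text{(CRE)},\\
D_\tau(v)&=n\int\frac{\min_\alpha(\Psi+\lambda\Psi^*)}{S_0+\lambda S_0^*}\,(dN+\lambda\,dN^*)&&\text{(WME)}.
\end{aligned}\tag{7}
$$
We have $\psi(x)\ge\psi(-|x|)\ge\frac13\min(x^2,|x|)$. For $\omega_i\in\{0,1\}$, Jensen's inequality then yields
$$
\frac1m\sum_{i=1}^m\omega_i\psi(x_i)\ge\frac13\min(y^2,y),\qquad y=\frac1m\sum_{i=1}^m\omega_i|x_i|.\tag{8}
$$
The next four lemmas are proved in Section D.3.

**Lemma 2.** *Let $(V_i,Y_i)$, $i\le m$, be i.i.d., with $V\in\mathbb R^d$ and $\mathbb E(u^\top V)^2\le B$ for all $u$. Let $W(t)=m^{-1}\sum_iV_i\mathbf 1\{Y_i\ge t\}$. Then $\|\mathbb EW(t)\|^2\le B$ and $\mathbb E\sup_t\|W(t)-\mathbb EW(t)\|^2\le16Bd/m$. The same holds with $\mathbf 1\{Y_i\le t\}$.*

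**Lemma 3.** *Let $(X_i,Y_i,\omega_i)$, $i\le m$, be i.i.d., with $\omega\in\{0,1\}$. Let $\mathcal H$ be $\{0\}$, the constants, or $\mathcal G_\uparrow$. Suppose $\mathbb E\omega(u^\top X)^2\le K$ and $\mathbb E\omega|u^\top X+g(Y)|\ge\nu>0$ for all $u$ and $g\in\mathcal H$. There are $C_1,c_2>0$, depending only on $K$ and $\nu$, such that for $m\ge C_1p$, with probability at least $1-e^{-c_2m}$,*
$$\inf_{u,\;g\in\mathcal H}\frac1m\sum_i\omega_i|u^\top X_i+g(Y_i)|\ge\nu/4.$$

**Lemma 4.** *Under Condition 1, $\mathbb E\delta|u^\top X+g(Y)|\ge c$ for all $u$ and all measurable $g$. If $n\ge C_0p$, then with probability at least $1-Ce^{-cn}$ we have $\kappa\ge c$ and $D_0(v)\ge cn\rho(v)$ for all $v$.*

**Lemma 5.** *Suppose Theorem 1 applies, $D_\tau\ge m\rho$ for some $m>0$, and $\chi=\|\nabla F_\tau(\beta_0)\|\le m/2$. Then*
$$\|\hat\beta_\tau-\beta_0\|\le\frac\chi m,\qquad\int\|\beta-\beta_0\|^2d\Pi_\tau\le C\Big\{\frac pm+\frac{(p+\chi)^2}{m^2}\Big\}.$$

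### D.2 Main argument

**Step 1: the observed score.** Let $\mathcal M_i(t)=\delta_i\mathbf 1\{Y_i\le t\}-\theta_iH_0(Y_i\wedge t)$. The process
$$
U(t)=\frac1n\sum_i\delta_iX_i\mathbf 1\{Y_i\le t\}-\int_0^t\bar X\,dN=\frac1n\sum_i\int_0^t(X_i-\bar X)\,d\mathcal M_i
$$
is a martingale with terminal value $U=-\nabla F_0(\beta_0)/n$. A variance is at most a second moment, so the trace of its predictable variation is at most $n^{-2}\sum_i\|X_i\|^2\theta_iH_0(Y_i)$. By (1) and Doob's inequality, for all $n$ and $p$,
$$\mathbb E\sup_t\|U(t)\|^2\le4Kp/n.\tag{9}$$

**Step 2: the effect of the synthetic data.** Let $n\ge C_0p$ and write $-\nabla F_\tau(\beta_0)=n(U+\lambda G)$. We construct $\Omega$ and a random variable $\Gamma\ge A$, both free of $\tau$, such that $\mathbb E\Gamma^2\le C(1+p/M)$ and, on $\Omega$ and for $\lambda\le1$,
$$\|G\|\le\Gamma,\qquad D_\tau\ge D_0/(1+\lambda\Gamma).\tag{10}$$
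Condition 2 gives $\mathbb E^*A^2\le C$ and $\mathbb E^*(A-\mathbb E^*A)^2\le C/M$.

For the CRE, $G=M^{-1}\sum_jX_j^*(1-a_j\theta_j^*)$. Take $\Omega$ from Lemma 4 and $\Gamma=\|G\|+A$. Lemma 2 bounds $\mathbb E\Gamma^2$, and (7) gives (10).

For the WME, put $q=S_0^*/(S_0+\lambda S_0^*)$, which vanishes after $\xi_U$. The pooled risk-set mean is $(1-\lambda q)\bar X+\lambda S_1^*/(S_0+\lambda S_0^*)$. Hence
$$
G=m^*-\int(1-\lambda q)\bar X\,dN^*-\int\frac{S_1^*}{S_0+\lambda S_0^*}(dN+\lambda\,dN^*)+\int q\bar X\,dN.\tag{11}
$$
With $x=\theta H_0(\xi_L)$, the inequality $x^2e^{-x}\le1-e^{-x}$ gives
$$
\mathbb E[\mathbf 1\{Y\ge\xi_L\}\theta^2\mid X]\le K^2\,\mathbb P(T\le\xi_L\le T^c\mid X)\le K^2\,\mathbb E[\delta\mid X].\tag{12}
$$
Thus $S_0(\xi_U)$ averages nonnegative variables with mean at least $1/K$ and second moment at most $K^2$. By the one-sided Bernstein inequality, $S_0(\xi_U)\ge1/(2K)$ with probability at least $1-e^{-cn}$. Let $\Omega$ be the intersection of this event with the event of Lemma 4. Define
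$$
Z=\sup_{t\ge\xi_L}\|S_1(t)\|+\sup_t\Big\|\int_0^t\bar X\,dN\Big\|,\qquad Z^*=\|m^*\|+S_0^*(0)+\sup_t\|S_1^*(t)\|.
$$
Lemma 2, (9) and (12) give $\mathbb EZ^2\le C$. Lemma 2 and Condition 2 give $\mathbb E^*Z^{*2}\le C(1+p/M)$ almost surely.

On $\Omega$, the first three terms of (11) have norms at most $Z^*$, $2KZ$ and $4KZ^*$. On $[0,\xi_U]$, $q$ is the product of a nonincreasing function bounded by $Z^*$ and a nondecreasing function bounded by $2K$. Its supremum plus its total variation is therefore at most $6KZ^*$. Summation by parts bounds the last term of (11) by $6KZZ^*$. Also $S_0^*\le2KZ^*S_0$ everywhere. Since $\Psi^*\ge0$ in (7), (10) holds with $\Gamma=6K(1+Z)(1+Z^*)$. Conditioning on $\mathcal D$ bounds $\mathbb E\Gamma^2$.

**Step 3: part (1).** We claim that on $\Omega$, for every $\tau\ge0$,
$$
\|\hat\beta_\tau-\beta_0\|\le C(\|U\|+\lambda\Gamma),\qquad
\int\|\beta-\beta_0\|^2d\Pi_\tau\le C\Big\{\frac pn+(\|U\|+\lambda\Gamma)^2\Big\}.\tag{13}
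$$
Theorem 1 applies because $\kappa\ge c$. Fix a small constant $c'\le1$. If $\|U\|+\lambda\Gamma\le c'$, then $\lambda\le1$ and $D_\tau\ge D_0/2\ge cn\rho$, so Lemma 5 gives (13). Otherwise, Theorem 1 bounds both the error and the root mean squared posterior error by $C(1+\lambda A)$. This is at most $C(1+1/c')(\|U\|+\lambda\Gamma)$, so (13) holds again. Taking expectations proves part (1) of Theorem 2 and its posterior version.

**Step 4: part (2).** Lemma 3, applied given $\mathcal D$, bounds the probability of $\Omega^*$. On $\Omega^*$, Theorem 1 gives
$$\|\hat\beta_\tau-\beta_0\|\le C(A+n/\tau).\tag{14}$$
If $n<C_0p$, then $n/\tau\le C_0K$, while the minimum in the claimed bound is at least $1/C_0$. So (14) suffices.

Let $n\ge C_0p$. On $\Omega$, use (13) for $\tau\le n$ and (14) for $\tau>n$. The latter weights occur only if $\bar\tau>n$, and then the minimum equals one. On $\Omega^c\cap\Omega^*$, use (14) with $\tau\ge1/K$. Since $\mathbb E^*A^2\le C$, this event contributes at most $Cn^2e^{-cn}\le C/n$.

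For the posterior, (14) holds with $n+p$ in place of $n$, and the same argument applies when $\tau\ge p/K$.

**Step 5: part (3).** Put
$$V=\frac{n\|U\|+\tau\|G\|+\tau|A-\mathbb E^*A|}{n+\tau}.$$
By (9) and $\mathbb E^*\|G-b\|^2\le Cp/M$, the expectation $\mathbb EV^2$ is at most the claimed bound. As in Step 3, we have $\|\hat\beta_\tau-\beta_0\|\le CV$ whenever
$$\|\hat\beta_\tau-\beta_0\|\le C(1+V)\quad\text{and}\quad D_\tau\ge c(n+\tau)\rho.\tag{15}$$
If $\tau<n/(C_0K)$, then $n\ge C_0p$ and (15) holds on $\Omega$. The event $\Omega^c$ is handled as in Step 4.

If $\tau\ge n/(C_0K)$, the first half of (15) holds on $\Omega^*$ by (14). For the second half, let $\omega=\mathbf 1\{a\theta^*\ge e^{-L}\}$. Because $\mathbb E^*\log^2(a\theta^*)\le C$, the Markov and Cauchy–Schwarz inequalities give $\mathbb E^*\omega|u^\top X^*|\ge1/(2K)$ for a large constant $L$. By Lemma 3, (7) and (8), $D_\tau\ge c\tau\rho$ outside an event of probability at most $e^{-cM}$. That event contributes at most $C(e^{-cM}+\mathbb EV^2)$, and $e^{-cM}\le Cr^2$. This proves Theorem 2.

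**Step 6: the adaptive prior.** Write the CRE objective as $F_\tau=F_0+\tau P$. The joint posterior under the adaptive prior is proportional to
$$\tau^{p+\alpha_0-1}\exp\big[-F_0(\beta)-\tau\{\gamma_0^{-1}+P(\beta)-\inf P\}\big].$$
It is proper on $\Omega$, where $e^{-F_0}$ is integrable. Given $\tau$, the law of $\beta$ is $\Pi_\tau$. Given $\beta$, the law of $\tau$ is Gamma with shape $p+\alpha_0$ and rate at least $1/\gamma_0$. So the posterior mean of $\tau^2$ is at most $\gamma_0^2(p+\alpha_0+1)^2$. Integrating (13) over $\tau$ and taking expectations completes the proof of Theorem 3. ∎

### D.3 Proofs of the lemmas

Below, the $\sigma_i$ are independent random signs.

**Lemma 2.** The first claim is the Cauchy–Schwarz inequality. By symmetrization, the second quantity is at most $4\mathbb E\sup_t\|m^{-1}\sum_i\sigma_iV_i\mathbf 1\{Y_i\ge t\}\|^2$. Condition on the data and sort by $Y_i$. The sums become partial sums of a martingale, and Doob's inequality gives $16\mathbb E\|V\|^2/m\le16Bd/m$. ∎

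**Lemma 3.** Let $R=2K/\nu$, and let $[x]$ denote $x$ clipped to $[-R,R]$. Put $f_{u,g}=\omega\,\big|[u^\top X]+[g(Y)]\big|$, which lies in $[0,2R]$. Clipping is odd and 1-Lipschitz, so $f_{u,g}\le\omega|u^\top X+g(Y)|$. Since $[g]\in\mathcal H$ and $|x-[x]|\le x^2/R$, we have $\mathbb Ef_{u,g}\ge\nu/2$.

Let $\Delta$ be the supremum over $u$ and $g$ of $\mathbb Ef_{u,g}$ minus the sample mean of $f_{u,g}$. Composition with 1-Lipschitz maps does not increase an expected Rademacher supremum (the contraction principle; Ledoux and Talagrand 1991, Chapter 4). With symmetrization, this gives
$$
\mathbb E\Delta\le\frac2m\mathbb E\Big\|\sum_i\sigma_i\omega_iX_i\Big\|+\frac2m\mathbb E\sup_g\sum_i\sigma_i\omega_i[g(Y_i)]\le2\sqrt{\frac{Kp}m}+\frac{12R}{\sqrt m}.
$$
For the last term, sort by $Y_i$ and sum by parts. The supremum is at most $3R$ times the largest absolute partial sum of the $\sigma_i\omega_i$, whose mean is at most $2\sqrt m$.

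Thus $\mathbb E\Delta\le\nu/8$ for $m\ge C_1p$. The bounded differences inequality gives $\mathbb P(\Delta>\nu/4)\le\exp\{-m\nu^2/(128R^2)\}$. ∎

**Lemma 4.** Condition 1 and the Cauchy–Schwarz inequality give $\mathbb P(\delta=1)\ge K^{-3}$. Put $\nu=1/(64K^5)$ and $L=(K^3/\nu)^{1/2}$, so that $\mathbb P(\delta=1,|X^\top\beta_0|>L)\le\nu$. The continuous function $t\mapsto\mathbb P(\delta=1,Y\le t)$ equals $2\nu$ and $3\nu$ at some times $t_1<t_2$. By (1),
$$\nu\le\mathbb P(\delta=1,\,Y\le t_1,\,|X^\top\beta_0|\le L)\le e^LH_0(t_1).$$

Let $\omega=\delta\,\mathbf 1\{Y>t_2,\,|X^\top\beta_0|\le L\}$. Then $\mathbb E(\delta-\omega)\le4\nu$ and $\mathbb E\omega\ge K^{-3}/2$. For $|\alpha|\le4K^4$,
$$\mathbb E\omega|u^\top X-\alpha|\ge1/K-\sqrt{4\nu K}-4\nu|\alpha|\ge1/(2K).$$
For $|\alpha|>4K^4$, the left side is at least $|\alpha|\mathbb E\omega-\sqrt K\ge1$. So the bound $1/(2K)$ holds for all $\alpha$. By (1),
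$$
\mathbb E\delta|u^\top X+g(Y)|\ge e^{-L}\int_0^{t_1}\mathbb E\omega|u^\top X+g(t)|\,dH_0(t)\ge\frac{\nu e^{-2L}}{2K}.
$$
This is the first claim.

The variables $\theta_iH_0(Y_i)$ are dominated by independent standard exponential variables. By Lemma 3 and Chernoff bounds, the following therefore hold together with probability at least $1-Ce^{-cn}$:
$$
\kappa\ge c,\qquad\inf_{u,\alpha}\frac1n\sum_i\omega_i|u^\top X_i-\alpha|\ge\frac1{8K},\qquad N(t_2)-N(t_1)\ge\frac\nu2,\qquad\frac1n\sum_i\theta_iH_0(Y_i)\le2.
$$
For $t\in[t_1,t_2]$, we then have $S_0(t)\le2/H_0(t_1)\le C$. By (8), we also have $\min_\alpha\Psi(t,v,\alpha)\ge c\rho(v)$. Restricting the first integral in (7) to $(t_1,t_2]$ gives $D_0\ge cn\rho$. ∎

**Lemma 5.** For $r=\|v\|$, convexity gives
$$v^\top\nabla F_\tau(\beta_0+v)\ge F_\tau(\beta_0+v)-F_\tau(\beta_0)\ge m\rho(v)-\chi r.$$
The right side is positive for $r>\chi/m$, which proves the first claim. Now multiply by $1+r$, use $(1+r)\rho(v)\ge r^2$, and apply (6) with $z=\beta_0$ and $k=0,1$:
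$$(m-\chi)\int r^2\,d\Pi_\tau\le p+(p+1+\chi)\int r\,d\Pi_\tau .$$
The second claim follows from the Cauchy–Schwarz inequality. ∎

## Appendix E. Proof of Theorem 4

A two-sided uniform quadratic approximation of $F_\tau$ is not available, for the reason given after Proposition 1. We prove a uniform lower bound, and a matching upper bound at one random point.

All times lie in $[0,\xi_U]$. There $s_0\ge1/K$, so (1) gives $H_0(\xi_U)\le K$. Put
$$Q(t)=\mathbb E[\mathbf 1\{Y\ge t\}\theta\{X-\bar x(t)\}^{\otimes2}].$$
Conditions 2 and 5 bound $\|\bar x(t)\|$, $\|Q(t)\|_{\rm op}$ and $\|b\|$ by $C$. By (1), $\Sigma=\int Q\,dH_0\preceq CI$. Lemma 4 with $g=-u^\top\bar x$ gives $\Sigma\succeq cI$. Since $\|\varphi_i\|\le C(1+\|X_i\|)(1+\theta_i)$,
$$\mathbb E(\|\varphi_i\|+\|X_i\|)^4\le Cp^2.\tag{16}$$
By Lemma 2, for $k=0,1$, both $S_k-s_k$ and $S_k^*-\mathbb E^*S_k^*$ are $o_p(1)$ uniformly in $t$. So is $\bar X-\bar x$. The matrices $\delta_iQ(Y_i)/s_0(Y_i)$ have mean $\Sigma$ and squared Frobenius norm at most $Cp$. Their average is thus within $O_p(\sqrt{p/n})$ of $\Sigma$, and
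$$\Big\|\int\frac Q{S_0}\,dN-\Sigma\Big\|_{\rm op}=o_p(1).\tag{17}$$

**Step 1: the gradient.** We show that
$$-\nabla F_\tau(\beta_0)/n=\bar\varphi+\lambda b+o_p(\varepsilon).\tag{18}$$
The difference $U-\bar\varphi=-n^{-1}\sum_i\int(\bar X-\bar x)\,d\mathcal M_i$ has predictable variation with trace $n^{-1}\int\|\bar X-\bar x\|^2S_0\,dH_0=o_p(1/n)$. By Lenglart's inequality, $U-\bar\varphi=o_p(n^{-1/2})$.

It remains to show that $G=b+o_p(1)$. For the CRE, this follows from $\mathbb E^*\|G-b\|^2\le Cp/M$. For the WME, (11), the uniform convergence above and Chebyshev's inequality give
$$
G=\mathbb E^*[X^*-\bar x(Y^*)]-\mathbb E^*\Big[\theta^*\int_0^{Y^*}(X^*-\bar x)\frac{dN}{s_0}\Big]+o_p(1).
$$
By (1) and Lemma 2, both $\int_0^y(dN/s_0-dH_0)$ and $\int_0^y\bar x\,(dN/s_0-dH_0)$ are $o_p(1)$ uniformly in $y$. Since $\mathbb E^*[\theta^*(1+|u^\top X^*|)]\le C$ for all $u$, we may replace $dN/s_0$ by $dH_0$. This proves (18). From now on, $b$ denotes its bounded nonrandom approximation.

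**Step 2: a uniform lower bound.** Let $R=\varepsilon^{-1/4}$ and
$$f_{t,h,\alpha}=\mathbf 1\{Y\ge t\}\,(\theta\wedge R)\,\{(h^\top X-\alpha)^2\wedge R^2\}.$$
This function is the integral over $(s,s')\in[0,R]\times[0,R^2]$ of the indicator of $\{Y\ge t,\ \theta>s,\ (h^\top X-\alpha)^2>s'\}$. Such sets are formed from four half-spaces of $\mathbb R^{p+1}$ by unions and intersections, so their VC dimension is at most $Cp$ (Blumer et al. 1989). Over a class of VC dimension $d$, the expected uniform deviation of the empirical measure is at most $C\sqrt{d/n}$ (Vershynin 2018, Theorem 8.3.23). Writing $\mathbb P_n$ for the sample mean, we obtain
$$\sup_{t,h,\alpha}|\mathbb P_nf_{t,h,\alpha}-\mathbb Ef_{t,h,\alpha}|=O_p(R^3\sqrt{p/n})=o_p(1).\tag{19}$$

Fix $L$. We claim that, uniformly in $t$ and $\|h\|\le L$,
$$\inf_\alpha\mathbb Ef_{t,h,\alpha}\ge h^\top Q(t)h-o(1).$$
Choose a large constant $L'$, depending on $L$ and $K$. For $|\alpha|>L'$ and large $n$,
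$$\mathbb Ef_{t,h,\alpha}\ge\frac{L'^2}4\mathbb E\big[\mathbf 1\{Y\ge\xi_U,\,|h^\top X|\le L'/2\}(\theta\wedge R)\big]\ge\frac{L'^2}{8K}\ge h^\top Q(t)h.$$
For $|\alpha|\le L'$, use
$$0\le\theta z^2-(\theta\wedge R)(z^2\wedge R^2)\le(\theta^2z^2+\theta|z|^3)/R.\tag{20}$$
By Condition 5, truncation changes the expectation by $O(1/R)$. The untruncated expectation is at least $h^\top Q(t)h$, which proves the claim.

Now $\psi(\varepsilon z)\ge\frac12\varepsilon^2(1-\varepsilon R)(z^2\wedge R^2)$. Combining this with (7), (10), (17) and (19) gives, uniformly in $\|h\|\le L$,
$$D_\tau(\varepsilon h)\ge\tfrac12n\varepsilon^2\{h^\top\Sigma h-o_p(1)\}.\tag{21}$$

**Step 3: an upper bound at one point.** Let $B=(np)^{1/4}$ and define
$$
\zeta_i=\Sigma^{-1}\varphi_i\mathbf 1\{\|\varphi_i\|+\|X_i\|\le B\},\qquad
\tilde h=\frac1\varepsilon\Big\{\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i)+\lambda\Sigma^{-1}b\Big\}.
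$$
By (16),
$$\mathbb E\|\varepsilon\tilde h-\Sigma^{-1}(\bar\varphi+\lambda b)\|^2\le\frac{Cp^2}{nB^2}=o(\varepsilon^2).\tag{22}$$
In particular, $\|\tilde h\|=O_p(1)$.

The vector $\tilde h_i=\tilde h-\zeta_i/(n\varepsilon)$ is independent of subject $i$. Because $1\le B^2\le n\varepsilon$, both $\|\tilde h-\tilde h_i\|$ and $|(\tilde h-\tilde h_i)^\top X_i|$ are at most $C$. For each fixed $L$, Condition 5 therefore gives
$$
\mathbb E\big[(1+\theta_i)^2e^{|\tilde h^\top X_i|};\,\|\tilde h\|\le L\big]\le C\,\mathbb E\big[(1+\theta_i)^2e^{|\tilde h_i^\top X_i|};\,\|\tilde h_i\|\le L+C\big]=O(1).
$$
For the synthetic sample we condition on $\mathcal D$, which fixes $\tilde h$. Markov's inequality now yields
$$
\frac1n\sum_i(1+\theta_i)^2e^{|\tilde h^\top X_i|}+\frac1M\sum_j(1+a_j)\theta_j^*e^{|\tilde h^\top X_j^*|}=O_p(1).\tag{23}
$$

For $\varepsilon\le1/2$, we have $\psi(\varepsilon z)\le\frac12\varepsilon^2z^2+C\varepsilon^3e^{|z|}$. Take $\alpha_t=\varepsilon\tilde h^\top\bar x(t)$. By (19), (20) and (23), uniformly in $t$,
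$$
\Psi(t,\varepsilon\tilde h,\alpha_t)\le\tfrac12\varepsilon^2\{\tilde h^\top Q(t)\tilde h+o_p(1)\},\qquad\Psi^*(t,\varepsilon\tilde h,\alpha_t)=O_p(\varepsilon^2).
$$
Likewise, the synthetic term of the CRE in (7) is $O_p(\tau\varepsilon^2)$. Since $\lambda\to0$, (7) and (17) give, for both estimators,
$$D_\tau(\varepsilon\tilde h)\le\tfrac12n\varepsilon^2\{\tilde h^\top\Sigma\tilde h+o_p(1)\}.\tag{24}$$

**Step 4: conclusion.** By Theorem 2, $\hat h=(\hat\beta_\tau-\beta_0)/\varepsilon$ is $O_p(1)$. By (18) and (22), $-\nabla F_\tau(\beta_0)=n\varepsilon\{\Sigma\tilde h+o_p(1)\}$. Insert this, (21) and (24) into $F_\tau(\hat\beta_\tau)\le F_\tau(\beta_0+\varepsilon\tilde h)$:
$$\tfrac12\hat h^\top\Sigma\hat h-\tilde h^\top\Sigma\hat h\le-\tfrac12\tilde h^\top\Sigma\tilde h+o_p(1).$$
Hence $\|\hat h-\tilde h\|=o_p(1)$, and (22) gives the expansion.

Finally, $\|\Sigma^{-1}\bar\varphi\|^2$ has mean $\operatorname{tr}\Sigma^{-1}/n$. Its variance is at most
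$$n^{-3}\mathbb E\|\Sigma^{-1}\varphi_1\|^4+2n^{-2}\operatorname{tr}\Sigma^{-2}\le C(p^2/n^3+p/n^2),$$
which is $o(\varepsilon^4)$ when $p\to\infty$. The cross term $2\lambda b^\top\Sigma^{-2}\bar\varphi$ is $O_p(\lambda/\sqrt n)=o_p(\varepsilon^2)$. This proves (4). ∎

## Appendix F. Proof of Theorem 5

In the reference model, the event $\{|X^\top\beta_0|\le2,\ |u^\top X-\alpha|\ge1/2\}$ has probability at least $1/2$. On it, $\mathbb E[\delta\mid X]=1-e^{-\theta/10}$ and $\theta e^{-\theta/10}$ are bounded below. This gives Conditions 1 and 4. Condition 3 holds because $\mathbb E|u^\top X^*+\alpha|\ge\sqrt{2/\pi}$ for every $\alpha$. Conditions 2 and 5 follow from Gaussian moments.

**Part (1).** We use Assouad's method. Let $\beta_0$ be uniform on $\{-s,s\}^p$, where $s^2=\frac18\min(1/n,r^2/p)$. Consider two parameters that differ in one coordinate. Even without censoring, the Kullback–Leibler divergence between the two samples is
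$$n\,\mathbb E\psi(2sZ)=n(e^{2s^2}-1)\le1/2,\qquad Z\sim N(0,1).$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So any estimator gets each sign wrong with probability at least $1/4$, and its average risk is at least $ps^2/4$.

**Part (2).** Put $m=e^{\|\beta_0\|^2/2}$, so that $\mathbb E\theta^*=m$ and $\mathbb E\theta^*X^*=m\beta_0$. For the CRE, $b=-\frac3{40}m\beta_0$.

For the WME, Gaussian integration by parts gives $\bar x(t)=k(t)\beta_0$, where
$$k(t)=1-t\,\frac{\mathbb E[\theta^2e^{-t\theta}]}{\mathbb E[\theta e^{-t\theta}]}.$$
The ratio is nonincreasing in $t$ by the Cauchy–Schwarz inequality, and is at most $e^{3/2}$ at $t=0$. Hence $1/2\le k(t)\le1$ for $t\le1/10$. The claim follows from
$$b=-\beta_0\,\mathbb E\Big[k(Y^*)+m\int_0^{Y^*}\{1-k(t)\}\,dt\Big].$$

**Part (3).** Here constants may depend on $\gamma$. The following hold with probability tending to one:

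- $\Omega^*$ occurs and $\|m^*\|\le2$.
- The number of events $d$ lies in $[cn,(1-c)n]$.
- The $n$ singular values of the design lie in $[c\sqrt n,C\sqrt n]$. This uses the standard fact that, for a Gaussian matrix, they lie between $\sqrt p-\sqrt n-t$ and $\sqrt p+\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$.

Put $d'=d$ for the CRE and $d'=d+\tau$ for the WME.

Fix $L$. If $\|\beta\|\le L$, then $\sum_i|X_i^\top\beta|\le CLn$. Every risk set contains all $n-d$ censored subjects, so by Jensen's inequality every risk-set sum is at least $cne^{-CL}$. Therefore
$$\inf_{\|\beta\|\le L}F_\tau(\beta)\ge d'\log n-C(1+L)n.\tag{25}$$

Now label the subjects in increasing order of $Y_i$, and fix $s>2$. Let $\beta_s$ be the minimum-norm solution of $X_i^\top\beta=-si/n$, $i\le n$. It has norm at most $Cs$ and is independent of the synthetic data. Hence $J=M^{-1}\sum_je^{|X_j^{*\top}\beta_s|}$ is $O_p(1)$. Each observed event contributes to $F_\tau(\beta_s)$ at most
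$$\log\Big(\sum_{k\ge0}e^{-sk/n}+\tau Je^s\Big)\le\log\big(1+n/s+\tau Je^s\big)\le\log(2n/s),$$
where the last step holds with probability tending to one. The synthetic terms contribute at most $(d'-d)\log n+O_p(\tau)$. Thus
$$F_\tau(\beta_s)\le d'\log n-cn\log(s/2)+o_p(n).$$
For $s$ large enough, depending on $L$, this is below the bound in (25) with probability tending to one. So $\mathbb P(\|\hat\beta_\tau\|>L)\to1$ for every $L$. ∎
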